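# THE SHORTEST COMMON ANTECEDENT FOR MEASURE-FREE CONDITIONING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Goodman's measure-free conditional objects obey boolean algebra and the addition law of probability when they share an antecedent, but not in general. He mentions, and sets aside, the possibility of bringing them to a common antecedent by forming joint events. This paper determines the cost of doing so for all conditional objects of a boolean algebra with $n$ atoms. The joint events are taken in independent copies of the algebra and must serve for every strictly positive probability measure.

Exact agreement requires precisely $2^n-n-1$ copies, and any error below $1/2$ requires at least $n(n-1)/2$. The main result is that, for error $2^{-2^{n/2}}\le\epsilon<1/2$, the least number of copies has order $n^2\log(1/\epsilon)$. If boolean combinations of $m$ objects must also be within $\epsilon$ of their values in the infinite product space algebra, the order is $n^2\log(\min(m,n)/\epsilon)$. The lower bounds allow an arbitrary antecedent and assume no logical laws. The matching constructions satisfy Goodman's fixed-antecedent, chaining and order laws exactly.

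## 1. INTRODUCTION

This paper takes up a question left by Goodman [1]. For events $a,b$ of a boolean algebra $\Omega$, he defines the conditional object $(a|b)$ as the coset $\Omega\cdot b'+ab$. It is determined by $ab$ and $b$, is formed before any probability $p$ is chosen, and is then evaluated as $p(a|b)$. Lewis' triviality result [2] makes some such step outside $\Omega$ necessary. The objects combine by

$$(a|b)\vee(c|d)=(a\vee c\mid ab\vee cd\vee bd),\qquad (a|b)\cdot(c|d)=(ac\mid a'b\vee c'd\vee bd).\tag{1.1}$$

For a fixed antecedent these operations are boolean ([1], Corollary 3.1), and ordinary probability logic applies. When antecedents differ, both properties are lost. One could recover them by bringing all objects to one antecedent, as fractions are brought to a common denominator. Section 1 of [1] mentions doing this through joint events, but reports conceptual and computational difficulties. No formal definition is given there. We take joint events to be events in finitely many independent copies of $\Omega$, and ask:

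> How many copies does an exact common antecedent require?
> How many can be saved by allowing a small error?
> Does it cost more to preserve the laws relating different antecedents?

Section 2 introduces the problem through an example and states the answers. Section 3 proves the lower bounds. Section 4 gives the construction which matches them.

Throughout, $\Omega$ is the algebra of subsets of $X=\{1,\dots,n\}$, with $n\ge2$. Antecedents are nonempty, $p$ ranges over the strictly positive probability measures on $X$, and $p^k$ is the product measure on $X^k$.

## 2. AN EXAMPLE

Consider three exclusive diagnoses and the two rules

$$A=(\{1\}\,|\,\{1,2\}),\qquad C=(\{2\}\,|\,\{2,3\}).$$

If $p$ is proportional to $(81,9,1)$, each rule has probability $0.9$. Yet (1.1) gives $A\cdot C=(\emptyset\,|\,\{2,3\})$, which has probability $0$.

Now take four independent copies of $X$ and condition on

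$$B=X\times\{1,2\}\times\{1,3\}\times\{2,3\}.$$

Read each rule from the coordinate belonging to its antecedent. Every rule then receives its correct probability, for every $p$, and the addition law holds. However, the chaining relation $A\cdot(\{1,2\}|X)=(\{1\}|X)$ fails at points beginning with $(2,1)$.

This defect can be repaired. Let the first coordinate name a leading diagnosis, and let the coordinate belonging to the other two order them. Declare $(a|b)$ true if the first member of $b$ in the resulting ranking lies in $a$. The probabilities are still correct, and chaining holds. The remaining difficulty is that the number of coordinates grows exponentially with the number of diagnoses.

In general, a **representation of length $k$** consists of a nonempty $B\subseteq X^k$ and, for each conditional object $A$, an event $\theta(A)\subseteq B$. Neither $B$ nor $\theta$ may depend on $p$. It has **error $\epsilon$** if

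$$\big|p^k(\theta(A)\mid B)-p(A)\big|\le\epsilon\quad\text{for all }A\text{ and }p.\tag{2.1}$$

A ranking (linear order) of $X$ *satisfies* $(a|b)$ if the first atom of $b$ lies in $a$. Call a representation **lawful** if each $\omega\in B$ is assigned a ranking beginning with $\omega_1$, and $\theta(A)$ consists of the points whose rankings satisfy $A$. Then $\theta(a|X)=\{\omega\in B:\omega_1\in a\}$, and the following laws of [1] hold exactly:

1. *Fixed antecedent.* The map $a\mapsto\theta(a|b)$ is a boolean homomorphism, and $\theta(b|b)=B$.
2. *Chaining.* $\theta(a|bc)\cap\theta(b|c)=\theta(ab|c)$.
3. *Order.* If $ab\le cd$ and $c'd\le a'b$, then $\theta(a|b)\subseteq\theta(c|d)$.

The first law is immediate. For the second, if the first atom of $c$ lies in $b$, then it is the first atom of $bc$. For the third, suppose the first atom of $b$ lies in $a$, and hence in $cd$. Every atom of $c'd$ lies in $b$, so it comes later.

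To evaluate combinations of rules we use the product space algebra [3], [4]. Let $\hat p$ be the law of the order in which the atoms first appear in an infinite independent sequence from $p$. It gives a ranking $\sigma$ the probability $\prod_r p(\sigma_r\mid\{\sigma_r,\dots,\sigma_n\})$. Equivalently, it orders independent exponential times with rates $p_i$. Under $\hat p$, an object $A$ is satisfied with probability $p(A)$, and objects with disjoint antecedents are independent.

A representation has **error $\epsilon$ on $m$-ary compounds** if

$$\big|p^k\big(f(\theta(A_1),\dots,\theta(A_m))\mid B\big)-\hat p\big(f(A_1,\dots,A_m)\big)\big|\le\epsilon\tag{2.2}$$

for all $p$, all objects $A_1,\dots,A_m$, and all boolean functions $f$ of their truth values. Let $k(n,m,\epsilon)$ be the least length of such a representation. Condition (2.2) implies (2.1). For $m=1$ the two are equivalent, so that case presupposes no theory of compounds.

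### Theorem 2.1 Length of the Shortest Common Antecedent.

Let $n\ge2$, $m\ge1$ and $\mu=\min(m,n)$. Then

$$k(n,m,0)=2^n-n-1,\tag{2.3}$$

$$k(n,m,\epsilon)\ge n(n-1)/2\quad\text{for }0\le\epsilon<1/2.\tag{2.4}$$

Moreover, there are absolute constants $K_1,K_2>0$ such that, for $2^{-2^{n/2}}\le\epsilon<1/2$,

$$K_1\,n^2\log(\mu/\epsilon)\le k(n,m,\epsilon)\le K_2\,n^2\log(\mu/\epsilon).\tag{2.5}$$

The upper bounds in (2.3) and (2.5) are attained by lawful representations.

The proof occupies Sections 3 and 4. The constants obtained are poor, and no effort is made to improve them. Some lower limit on $\epsilon$ in (2.5) is forced by (2.3). At the other end, $B=\{(1,2),(2,1)\}$ and $\theta(A)=\{(1,2)\}$ give $k(n,1,1/2)\le2$. Thus any improvement on tossing a coin already requires quadratic length.

The earlier boolean treatments of conditioning by van Fraassen [3] and by Goodman and Nguyen [4] use infinitely many copies of $X$. Flaminio, Godo and Hosni [5] construct a finite algebra whose atoms are rankings, and define a measure on it from $p$. The ranking semantics above comes from these works. We know of no earlier bounds for arbitrary common antecedents.

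The closest quantitative results concern draws conditioned on prescribed subsets, which correspond to Cartesian products $B$. Chierichetti et al. [6] learn all conditional distributions from $O(n^2\epsilon^{-3}\log n\log(n/\epsilon))$ nonadaptive pairwise draws. They also show that nonadaptive learning needs order at least $n^2\epsilon^{-2}\log n$. A representation need not learn $p$, and for $m=1$ the length in (2.5) is of smaller order than that bound. Fotakis, Kalavasis and Tzamos [7] obtain one exact draw from $p$ using a random number of pairwise draws.

Several devices below are borrowed. Conditioning leads to rational approximation, as in work on postselection [8]. The proof of (2.4) is in essence about the permutohedron, which Morton [9] connected with conditional probabilities. The main lower bound is a moment-matching argument, with a Gaussian weight suggested by Stieltjes' log-normal example [10]. Lemma 2 is in the spirit of Bernoulli factories [11], and a preliminary approximate sort is also used in [6].

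## 3. BASIC PROPERTIES OF COMMON ANTECEDENTS

For $\omega\in X^k$, let $v(\omega)$ be its count vector, so that $v_i$ is the number of coordinates equal to $i$. For $E\subseteq X^k$ define

$$[E](w)=\sum_{\omega\in E}w^{v(\omega)},\qquad w^v=\prod_i w_i^{v_i}.$$

If $p$ is proportional to a positive weight vector $w$, and $E\subseteq B$, then

$$p^k(E\mid B)=[E](w)/[B](w).\tag{3.1}$$

### Theorem 3.1

Equation (2.3) holds, and a lawful representation attains it.

**Proof:** Let $|b|\ge2$ and $i\in b$. Exactness and (3.1) give the polynomial identity

$$\Big(\sum_{j\in b}w_j\Big)\,[\theta(\{i\}|b)]=w_i\,[B].$$

Hence $\sum_{j\in b}w_j$ divides $[B]$, a nonzero polynomial of degree $k$. There are $2^n-n-1$ such linear forms, and no two are proportional. This proves the lower bound.

Conversely, let $B$ be the Cartesian product of all these sets $b$, with $X$ first. Given $B$, the coordinates are independent with laws $p(\cdot|b)$. Build a ranking by repeatedly reading the coordinate that belongs to the set of atoms not yet ranked, until one atom remains. Its law is $\hat p$. □

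### Theorem 3.2

Inequality (2.4) holds.

**Proof:** For a ranking $\sigma$, let $v^\sigma$ be the lexicographically largest count vector occurring in $B$, with entries compared in the order $\sigma$. Put $w_{\sigma_r}=\tau^{(k+1)^{n-r}}$ and let $\tau\to\infty$. Then $p^k(\cdot|B)$ tends to the uniform law on the points of $B$ with count vector $v^\sigma$. Also, $p(\{i\}|\{i,j\})$ tends to $1$ if $i$ precedes $j$, and to $0$ otherwise. No number is within $\epsilon<1/2$ of both $0$ and $1$. Therefore distinct rankings have distinct vectors $v^\sigma$.

Suppose $i$ immediately precedes $j$ in $\sigma$, and let $\pi$ result from exchanging them. The vectors $v^\sigma$ and $v^\pi$ agree on all earlier atoms. Thus $v_i^\sigma\ge v_i^\pi$ and $v_j^\pi\ge v_j^\sigma$. If $v_i^\sigma=v_i^\pi$, maximality of $v^\sigma$ forces equality at $j$ too. The later entries are compared in the same order for both rankings, so $v^\sigma=v^\pi$, a contradiction.

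Moving an atom down one place therefore strictly decreases its count. Moving $\sigma_r$ to the last place shows that $v^\sigma_{\sigma_r}\ge n-r$. Summing over $r$ gives (2.4). □

The dependence on $\epsilon$ and $m$ rests on a test function which annihilates low powers of a weight but detects a conditional probability.

### Lemma 1

Let $Q\ge2$ be an integer and $\Xi=\{1+r/Q:r=0,\dots,Q-1\}$. There is a function $\kappa:\Xi^2\to[-2^{9Q},2^{9Q}]$ such that, for all integers $0\le d\le Q-2$,

$$\sum_{x\in\Xi}\kappa(x,z)x^d=0\quad(z\in\Xi),\qquad \sum_{x,z\in\Xi}\kappa(x,z)\,x^d\,\frac{x}{x+z}=1.\tag{3.2}$$

**Proof:** Put $W(u)=\prod_{x\in\Xi}(u-x)$, with derivative $W'$, and

$$\kappa(x,z)=\frac{W(-1)\,W(-z)}{(1+z)\,W'(x)\,W'(z)}.$$

For a polynomial $P$ of degree less than $Q$, and $u\ge0$, partial fractions give

$$\sum_{x\in\Xi}\frac{P(x)}{W'(x)(x+u)}=-\frac{P(-u)}{W(-u)}.\tag{3.3}$$

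Take $P(x)=x^{d+1}$. The case $u=0$ proves the first identity. The case $u=z$ reduces the double sum to

$$-W(-1)\sum_{z\in\Xi}\frac{(-z)^{d+1}}{W'(z)(z+1)}.$$

This equals $1$, by (3.3) with $P(x)=(-x)^{d+1}$ and $u=1$. Finally,

$$|W'(1+r/Q)|=\frac{r!\,(Q-1-r)!}{Q^{Q-1}}\ge\frac{(Q-1)!}{(2Q)^{Q-1}}\ge(2e)^{-Q},$$

so $|\kappa|\le3^Q4^Q(2e)^{2Q}<2^{9Q}$. □

### Theorem 3.3

Let $n\ge2000$ and $h=\lfloor n/2000\rfloor$. Let $J$ be a power of two with $2\le J\le2^{n/2}$. If a representation of length $k\le Jh^2/2$ has error $\epsilon<1/2$ on $m$-ary compounds, then

$$\epsilon\ge2^{-45J}\qquad\text{and}\qquad\min(m,n)<2^{120J}.\tag{3.4}$$

**Proof:** We draw $p$ from a law tailored to $B$, under which the relevant parameters are independent given the sample point. Lemma 1 then separates the representation from $\hat p$. Use that lemma with $Q=4J$, and put

$$\beta=2^{-100J},\qquad\gamma=2^{-43J}.$$

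*Step 1. Measures and rules.* Give the atoms $h+1,\dots,n$ the fixed weights $1,2,4,\dots,2^{n-h-1}$. Consider parameters $\zeta=(s,t,x,z)$, where $s$ is a permutation of $\{1,\dots,h\}$, $t\in\mathbb Z^h$, and $x,z\in\Xi^h$. For $i\le h$ put

$$\ell_i=s_i+t_i,\qquad w_i=Qx_i\,2^{280\ell_i}.$$

Let $p$ be proportional to $w$. From here on, $i$ and $j$ range over $1,\dots,h$.

Call $i$ *active* if $-1\le t_i\le h+1$. In that case $0\le\ell_i\le2h+1$. The number $Qz_i2^{280\ell_i}$ is then an integer whose nonzero binary digits lie in positions

$$280\ell_i,\ \dots,\ 280\ell_i+\log_2Q.\tag{3.5}$$

The last position is at most $560h+282+n/2\le n-h-1$. So this integer is the total weight of a unique set $C_i\subseteq\{h+1,\dots,n\}$. Put $\psi_i=2^{-9Q}\kappa(x_i,z_i)$. For inactive $i$, put $C_i=\emptyset$ and $\psi_i=0$. In both cases $|\psi_i|\le1$, and we define

$$A_i=(\{i\}\mid\{i\}\cup C_i).$$

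For active $i$ we have $p(A_i)=x_i/(x_i+z_i)$. The object $A_i$ itself does not depend on $x$.

*Step 2. A joint law.* Draw $(\omega,\zeta)$, with $\omega\in B$, with probability proportional to

$$w^{v(\omega)}\prod_{i\le h}2^{-140Jt_i^2}\,x_i^{J(2-t_i)}.\tag{3.6}$$

The quadratic exponent makes these weights summable. Given $\zeta$, the point $\omega$ has law $p^k(\cdot|B)$.

Given $\omega$, expression (3.6) factors. The permutation $s$, the pairs $(t_i,x_i)$ and the $z_i$ are then mutually independent. Each $z_i$ is uniform, and $s$ has weight $2^{280\sum v_is_i}$. Writing $\delta_i=v_i/J-t_i$ and completing the square, the pair $(t_i,x_i)$ has weight

$$2^{-140J\delta_i^2}\,x_i^{J(\delta_i+2)}.\tag{3.7}$$

Call $i$ *good* if $|\delta_i|\le1$. Fix $x_i$. Some $t_i$ has $|\delta_i|\le1/2$, and its weight is at least $2^{-35J}$. If $|\delta_i|>1$, the weight is at most $2^{-137J|\delta_i|}$, and these weights total at most $4\cdot2^{-137J}$. Hence

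$$\Pr(i\text{ is not good}\mid\omega)\le4\cdot2^{-102J}\le\beta.\tag{3.8}$$

For good $i$, the exponent $d=J(\delta_i+2)$ is an integer in $[J,3J]\subseteq[0,Q-2]$. By Lemma 1,

$$\mathbb E(\psi_i\mid\omega,s,t,z)=0\quad\text{if }i\text{ is good},\tag{3.9}$$

$$\mathbb E(\psi_i\,p(A_i)\mid\omega,t)=\frac{2^{-9Q}}{Q\sum_{x\in\Xi}x^d}\ge\frac{2^{-39J}}{16J^2}\ge\gamma\quad\text{if }i\text{ is good and active}.\tag{3.10}$$

*Step 3. The test.* Let $Y_i$ indicate that $\omega\in\theta(A_i)$. Given $(\omega,\zeta)$, draw a ranking from $\hat p$, and let $\hat Y_i$ indicate that it satisfies $A_i$. Independently of all this, draw independent uniform indices $I_1,\dots,I_m$ from $\{1,\dots,h\}$. Put

$$U=\frac1m\sum_{r=1}^m\psi_{I_r}Y_{I_r},\qquad\hat U=\frac1m\sum_{r=1}^m\psi_{I_r}\hat Y_{I_r}.$$

Because $\theta$ is measure-free, $(\omega,s,t,z)$ determines every $Y_i$. Given these variables, the $\psi_i$ are independent. So (3.8) and (3.9) give $|\mathbb E\psi_iY_i|\le\beta$, and also $|\mathbb E\psi_iY_i\psi_jY_j|\le\beta$ for $i\ne j$. Therefore

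$$|\mathbb EU|\le\beta,\qquad\mathbb EU^2\le1/m+1/h+\beta.\tag{3.11}$$

Since $k\le Jh^2/2$, at least half of the indices have $v_i\le Jh$. Each of these is active whenever it is good. By (3.8) and (3.10),

$$\mathbb E(\hat U\mid\omega)\ge\gamma(1-\beta)/2-\beta\ge\gamma/4.\tag{3.12}$$

On the other hand, conditioning on $\zeta$ and applying (2.1) gives $|\mathbb E\hat U-\mathbb EU|\le\epsilon$. Thus $\epsilon\ge\gamma/4-\beta\ge2^{-45J}$, which is the first assertion.

*Step 4. Concentration.* Fix $\omega$. We first show that few antecedents overlap. By (3.5), those of $A_i$ and $A_j$ are disjoint if $|\ell_i-\ell_j|\ge J$.

Let $i\ne j$ and $v_i\ge v_j$. If both indices are good, then $t_i\ge t_j-2$, so $s_i-s_j\ge J+2$ implies disjointness. When $v_i=v_j$, the same holds with $i$ and $j$ exchanged. When $v_i>v_j$, the event $s_j-s_i\ge J+2$ has probability at most $\beta$, because exchanging $s_i$ and $s_j$ multiplies the weight of such an $s$ by at least $2^{280J}$.

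At most $(2J+3)h$ ordered pairs, including the diagonal, have $|s_i-s_j|\le J+1$. The expected fraction of ordered pairs with overlapping antecedents is therefore at most $(2J+3)/h+3\beta$.

Now apply the law of total variance to $\hat U$, still given $\omega$. Sampling the indices contributes at most $1/m$. Sampling the ranking contributes at most the expected fraction just bounded, since objects with disjoint antecedents are independent. Sampling $\zeta$ contributes at most $1/h$, since $\psi_ip(A_i)$ depends only on $(t_i,x_i,z_i)$ and these triples are independent. Hence

$$\operatorname{Var}(\hat U\mid\omega)\le1/m+(2J+4)/h+3\beta.\tag{3.13}$$

Suppose that $\min(m,n)\ge2^{120J}$. As $h\ge n/4000$, both $1/m$ and $(2J+4)/h$ are at most $\beta$. By (3.11)–(3.13) and Chebyshev's inequality, each of $\Pr(U>\gamma/8)$ and $\Pr(\hat U\le\gamma/8)$ is at most

$$320\,\beta/\gamma^2=320\cdot2^{-14J}<1/4.$$

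So $\Pr(\hat U>\gamma/8)-\Pr(U>\gamma/8)>1/2$. But for fixed $\zeta$ and $I_1,\dots,I_m$, exceeding $\gamma/8$ is a boolean function of the truth values of $m$ conditional objects. By (2.2), the difference is at most $\epsilon<1/2$. This contradiction proves the second assertion. □

### Corollary 3.1

The lower bound in (2.5) holds.

**Proof:** Put $L=\log_2(\mu/\epsilon)\le2^{n/2}+\log_2n$. If $n<2000$ or $L<330$, then $L$ is bounded by an absolute constant, and Theorem 3.2 suffices. Otherwise let $J$ be the largest power of two not exceeding $L/165$. Then $2\le J\le2^{n/2}$, and (3.4) would imply $L<165J$, which is false. Hence

$$k>Jh^2/2\ge\frac{L}{660}\Big(\frac n{4000}\Big)^2.\qquad\square$$

## 4. ADDITIONAL PROPERTIES OF COMMON ANTECEDENTS

It remains to show that the bound of the last section can be attained lawfully. We imitate exponential times with rates $p_i$, using only draws conditioned on pairs of atoms. Fix $0<\epsilon<1/2$, and put

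$$N=\lceil1000\ln(6/\epsilon)\rceil,\qquad T=N/1000,\qquad\eta=e^{-T}\le\epsilon/6.$$

The first lemma converts $N$ such draws into a clock. Its error is relative to the rate, which prevents errors from accumulating over many light atoms.

### Lemma 2

There are polynomials $F_0,\dots,F_N$, positive and nonincreasing on $[0,T]$ and equal to $1$ at $0$, with the following property. If $0<r\le2$ and $S$ is binomial with parameters $N$ and $r/(1+r)$, then $G_r=\mathbb EF_S$ satisfies

$$(1-\eta)r\le-\frac{G_r'(x)}{G_r(x)}\le(1+\eta)r,\qquad G_r(x)\le2e^{-rx}\qquad(0\le x\le T).\tag{4.1}$$

**Proof:** For $s>3N/4$ put $F_s=1$. Otherwise put

$$F_s(x)=\sum_{l=0}^s\frac{(-x)^l}{l!}\binom N{s-l}\Big/\binom Ns.$$

Fix $s\le3N/4$ and let $M=N-s+1$, so that $s\le3M$ and $T\le M/14$. Then $F_s=H_s$, where

$$H_d(x)=\sum_{l=0}^d\binom dl\frac{(-x)^l}{M(M+1)\cdots(M+l-1)}$$

is a normalized Laguerre polynomial. Comparing coefficients gives

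$$(M+d)H_{d+1}=(M+2d-x)H_d-dH_{d-1}.$$

Consequently $H_{d+1}=(1-\alpha_{d+1})H_d$, where

$$\alpha_0=0,\qquad\alpha_{d+1}=\frac{x+d\,\alpha_d/(1-\alpha_d)}{M+d}.$$

For $d\le3M$ we have $(M/14+d/7)/(M+d)\le1/8$. By induction, each $\alpha_d$ with $d\le s$ is a nondecreasing function from $[0,T]$ to $[0,1/8]$. So $F_s$ is positive and nonincreasing.

Since $\Pr(S=s)=\binom Nsr^s/(1+r)^N$, taking expectations term by term yields

$$e^{-rx}-G_r(x)=\sum_{l\ge1}\frac{(-rx)^l}{l!}\Pr(S>3N/4-l).\tag{4.2}$$

As $r\le2$, we have $\mathbb E(3/2)^S\le(4/3)^N$. Markov's inequality gives

$$\Pr(S>3N/4-l)\le(3/2)^{l-3N/4}(4/3)^N\le(3/2)^le^{-N/61}.$$

Insert this in (4.2) and in its derivative. Using $e^{5rx/2-N/61}\le e^{-N/100}=\eta^{10}$, we obtain

$$|G_r-e^{-rx}|\le\eta^{10}e^{-rx},\qquad|G_r'+re^{-rx}|\le\tfrac32\eta^{10}re^{-rx}.$$

These imply (4.1), because $\eta<1/12$. □

To apply Lemma 2 we must compare each atom with atoms that are not much lighter. The next lemma provides a suitable order of comparison.

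### Lemma 3

Let $V_{il}$, for $i,l\in X$, be independent binomial variables with parameters $N$ and $p_i/(p_i+p_l)$. Define scores $V_i=\sum_lV_{il}$. For each fixed $i$,

$$\Pr(V_j\ge V_i\text{ for some }j\text{ with }p_j<p_i/2)\le\eta.$$

**Proof:** For such a $j$,

$$\Pr(V_j\ge V_i)\le\mathbb E(3/2)^{V_j-V_i}=\prod_l\left(1-\frac{p_l(p_i/3-p_j/2)}{(p_l+p_j)(p_l+p_i)}\right)^N.$$

Here $p_i/3-p_j/2\ge p_i/12$. Every bracket is thus at most $1$, and it is at most $1-1/48$ when $p_j\le p_l\le p_i$. For the $q$-th heaviest of the atoms $j$ in question, there are at least $q+1$ such $l$. The required probability is at most $\sum_{q\ge1}e^{-(q+1)N/48}\le\eta$. □

### Theorem 4.1

For $n\ge2$ and $0<\epsilon<1/2$, there is a lawful representation of length $O(n^2\log(1/\epsilon))$ which, for every $m$, has error $\min(m,n)\,\epsilon$ on $m$-ary compounds.

**Proof:**

*Step 1. The antecedent.* Let $R=\lceil\log_2(n!/\eta)\rceil$, and put

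$$B=X\times\prod_{i\ne j}\{i,j\}^{2N}\times\{(1,2),(2,1)\}^R,\tag{4.3}$$

where the product is over ordered pairs. The length is $1+2Nn(n-1)+2R=O(n^2\log(1/\epsilon))$.

Given $B$, the factors are independent, and the last one supplies $R$ fair bits. Count the occurrences of $i$ in each half of the block for $(i,j)$. This gives independent binomial variables $V_{ij}$ and $S_{ij}$ with parameters $N$ and $p_i/(p_i+p_j)$.

For the present, allow auxiliary randomness whose law does not depend on $p$. It will be removed in Step 4. Use it to generate the diagonal variables $V_{ii}$ and $S_{ii}$, with parameters $N$ and $1/2$.

*Step 2. The ranking.* List the atoms as $j_1,\dots,j_n$ by nonincreasing score. Call the time interval $((l-1)T,lT]$ the *period* of $j_l$. Given the counts, draw independent variables $Z_{ij}\in(0,T]\cup\{\infty\}$ with

$$\Pr(Z_{ij}>x)=F_{S_{ij}}(x)\qquad(0\le x\le T).$$

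Atom $i$ *rings* at time $\min_l\big((l-1)T+Z_{ij_l}\big)$. Rank the atoms by ringing time. Throughout, break ties by index.

Condition on the scores and average over the $S_{ij}$. The ringing times are then independent. Let $\rho(t)=1/p_j$ during the period of $j$, and $\rho(t)=1$ after time $nT$. By Lemma 2, during the period of any $j$ with $p_i\le2p_j$, the hazard rate of atom $i$ lies in

$$\big[(1-\eta)\,p_i\rho(t),\ (1+\eta)\,p_i\rho(t)\big].\tag{4.4}$$

*Step 3. The error.* Fix $m$ antecedents and put $\mu=\min(m,n)$. The truth values of objects with these antecedents depend only on the first atom of each. We compare the joint law of these first atoms with its counterpart under $\hat p$, in total variation.

Choose a heaviest atom in each antecedent $b$, and let $D_b$ be the end of that atom's period. At most $\mu$ distinct atoms are chosen. By Lemma 3, except with probability at most $\mu\eta$, no chosen atom is preceded in the score list by an atom of less than half its weight. Fix scores with this property. Then (4.4) holds for every $i\in b$ up to time $D_b$.

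Modify the clocks as follows. Keep the clock of atom $i$ up to time $\max\{D_b:i\in b\}$, taken to be $0$ if there is no such $b$. If it has not rung by then, continue it independently with hazard rate exactly $p_i\rho(t)$. The modified times are independent and almost surely finite, and they satisfy (4.4) at all times.

If each chosen atom rings by the end of its own period, the modification changes the first atom of none of the antecedents. By (4.1), this condition fails with probability at most $\mu G_1(T)\le2\mu\eta$.

For the modified clocks, reveal the first atoms in stages. At each stage, let $u$ be the union of the antecedents still unresolved. Reveal the first atom of $u$, which resolves all remaining antecedents containing it. Each stage removes at least one antecedent and at least one atom from consideration, so there are at most $\mu$ stages.

Given the earlier winners and their times, the clocks in $u$ are independent and conditioned only on not yet having rung. Given also the time of the next ring, the winner is selected in proportion to the hazard rates. By (4.4), it is $i$ with probability at least

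$$\frac{1-\eta}{1+\eta}\,p(i|u)\ge(1-2\eta)\,p(i|u).$$

Under $\hat p$ this probability is exactly $p(i|u)$. Each sequence of winners therefore has at least $1-2\mu\eta$ times its probability under $\hat p$, and the two laws are within $2\mu\eta$. Adding the two exceptional events gives distance at most $5\mu\eta$.

*Step 4. Completion.* Given the pair blocks of (4.3), the law of the ranking is a distribution on $n!$ points which does not depend on $p$. Round it to a distribution whose masses are multiples of $2^{-R}$, and select the ranking with the $R$ fair bits. This removes the auxiliary randomness and adds at most $n!\,2^{-R}\le\eta$ to the distance.

Finally, move $\omega_1$ to the front of the ranking, which makes the representation lawful. Moving an independent draw from $p$ to the front preserves $\hat p$, since it amounts to prefixing one term to the infinite sequence. The new first atoms are a function of $\omega_1$ and the old first atoms, so the distance does not increase. The total error is at most $6\mu\eta\le\mu\epsilon$. □

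Applying Theorem 4.1 with $\epsilon/\mu$ in place of $\epsilon$ gives the upper bound in (2.5), and completes the proof of Theorem 2.1.
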